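# Fair Ranking with an Unknown Click Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Exposure fairness is evaluated under a model of user attention. When attention depends only on position, a few checks certify a ranking policy under every monotone attention curve. In cascade and dynamic Bayesian network (DBN) click models, attention also depends on the items shown. We determine how many checks are needed in these models. For a large pool of $n$ candidates and lists of length at least $1/\beta^2$, the smallest set of exact checks that bounds the disparity under every cascade user by $\beta$ has size $n^{\Theta(1/\beta)}$. We give the corresponding bounds for shorter lists and for positive tolerances. At a fixed positive tolerance, the size is $2^{\Theta(n)}$. The upper bound rests on an approximate Wald identity: checks that condition on only $d$ earlier positions limit the stopping bias to $O(1/d)$, however long the list is. For arbitrary top-down browsing, we find the exponent of $n$ exactly. It is asymptotic to $1/(8\beta^2)$ for two groups with equal targets. Finally, we show that sampling groups independently across positions enforces fairness for all these users. It retains a $1-1/e$ fraction of the best utility attainable under position-based robustness, and this fraction is optimal.

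## 1 Introduction

A ranking policy distributes attention among groups of items, and exposure fairness prescribes the share of each group (Singh & Joachims, 2018; Diaz et al., 2020). The shares actually received depend on how users browse. Anonymous (2026) studies this dependence through the *blind spot* of an audit, the largest disparity that a policy can have while passing the audit's checks. If attention is an unknown non-increasing function of position, that work shows that $\Theta(\log(1+k\beta)/\beta)$ curves are necessary and sufficient for blind spot $\beta$ on lists of length $k$. It leaves list-dependent attention open and names the DBN model as a next step.

What changes when users react to the list? Let groups A and B each have target one half, and show $ABAB\ldots$ or $BABA\ldots$ with equal probability. This policy is fair under every attention curve. Now take users who leave once they have seen an A item. They examine one A item per visit and, on average, half a B item, so A receives two thirds of their attention. (Appendix J.9 of Anonymous (2026) gives a similar example.)

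An auditor could add this user to the audit. However, a cascade user has an unknown stopping probability for each item, and a policy can correlate items across many positions. We ask how large an audit must be to cover all such users. Our contributions are:

1. **The smallest audit for cascade and DBN users.** We give upper and lower bounds in terms of the pool size, list length, blind spot and tolerance (Theorem 3, the main result). For exact checks on long lists, the size is $n^{\Theta(1/\beta)}$.
2. **The exact exponent for arbitrary top-down users.** The size is $\Theta(n^L)$, for an integer $L$ given by the expected maximum of a random walk (Theorem 4).
3. **Robust ranking.** We give a policy that is fair for all these users, with the best possible utility guarantee (Theorem 5). We also show that prefix quotas with slack $b$ force disparity $\Theta(1/b^2)$ on long lists (Theorem 6).

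Table 1: **Size of the smallest exact audit with blind spot $\beta$**, for long lists and large pools.

| Users to be covered | Audit size | Source |
|---|---|---|
| position-based (with curves as checks) | $\Theta(\log(1+k\beta)/\beta)$ | Anonymous (2026) |
| cascade, DBN, or memoryless | $n^{\Theta(1/\beta)}$ | Theorem 3 |
| all sequential users | $n^{(1+o(1))\sigma^2/(2\beta^2)}$ | Theorem 4 |

## 2 Setting

**Groups and targets.** The $n$ candidates of a query are partitioned into $m\ge2$ groups $G_1,\dots,G_m$. The targets $p_g$ are positive and sum to one. Each group has at least $\max(k,\kappa n)$ items, for a fixed $\kappa>0$. Put $\sigma^2=\max_gp_g(1-p_g)$. The symbols $c$ and $C$ denote positive constants that depend only on the targets and $\kappa$, and they may change from line to line.

**Policies.** A list $\pi=(\pi_1,\dots,\pi_k)$ consists of distinct items, and a policy is a distribution over lists. Write
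$$X_{g,j}=\mathbf 1\{\pi_j\in G_g\}-p_g,\qquad S_{g,r}=\sum_{j\le r}X_{g,j}.$$

**Users.** A *sequential user* $a$ reads from the top and examines position $j$ with probability $a_j(\pi)$. This probability depends only on $\pi_1,\dots,\pi_{j-1}$, and $1=a_1\ge\dots\ge a_k\ge0$. We distinguish three subclasses.

- A *position-based* user has constant $a_j$.
- A *cascade* user has $a_j=\prod_{l<j}\theta(\pi_l)$, where $\theta(i)\in[0,1]$ is the probability of continuing after item $i$. With unknown parameters, the cascade model (Craswell et al., 2008) and the DBN model (Chapelle & Zhang, 2009) both give this class.
- A *memoryless* user has $a_j=\prod_{l<j}\theta_l(\pi_l)$ with $\theta_l(i)\in[0,1]$. This class contains the previous two.

**Disparity.** Let $\varphi_{a,g}=\sum_ja_jX_{g,j}$ and $T_a=\sum_ja_j\in[1,k]$. Group $g$ receives the share $p_g+\mathbb E\varphi_{a,g}/\mathbb ET_a$ of all expected attention. The *disparity* of a policy under $a$ is
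$$\max_g\frac{|\mathbb E\varphi_{a,g}|}{\mathbb ET_a}.$$
It is zero when expected exposures are proportional to the targets, as in Kletti et al. (2022). For position-based users, it agrees with the definition of Anonymous (2026).

**Audits.** An *audit* is a finite set of sequential users, fixed before the policy is chosen. A policy passes at tolerance $\delta$ if its disparity under each of them is at most $\delta$. For a class $\mathcal C$ of users, $q^\star(\mathcal C;\beta,\delta)$ is the smallest size of an audit for which every passing policy has disparity at most $\beta$ under every user in $\mathcal C$.

## 3 Measuring Fairness under an Unknown Click Model

We first identify checks that control all memoryless users. We then show that no audit is much smaller, and finally treat all sequential users. Proofs are in the appendix.

### 3.1 From memoryless users to conditional checks

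A user with all $a_j\in\{0,1\}$ is *deterministic*. Such a user reads to a depth $\tau(\pi)$, so that $\varphi_{a,g}=S_{g,\tau}$ and $T_a=\tau$.

**Lemma 1 (Deterministic users suffice).** *Every sequential user is a mixture of deterministic sequential users. Every memoryless user is a mixture of memoryless users with all $\theta_j(i)\in\{0,1\}$.*

The inequalities $\pm\mathbb E\varphi_{a,g}\le\beta\,\mathbb ET_a$ are linear in $a$, so they are preserved by mixtures.

If each position shows group $g$ with probability $p_g$ given everything above it, Wald's identity gives $\mathbb ES_{g,\tau}=0$. The next theorem shows what remains when this holds only given any $d$ earlier positions. For $0<\beta\le1$, define
$$k_\beta=\min\{k,\beta^{-2}\},\qquad D(k,\beta)=\min\Big\{k,\ \sqrt{k_\beta\ln\tfrac{e}{\beta^2k_\beta}}\Big\}.$$
We always have $D\le1/\beta$, with equality when $k\ge\beta^{-2}$.

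Fix $p\in(0,1)$. Call random bits $(x_j,z_j)_{j\le k}$ *$d$-fair* if $\mathbb E[Q\,(x_j-p)]=0$ for every $j$ and every polynomial $Q$ of degree at most $d$ in $(x_l,z_l)_{l<j}$. In our application, $x_j$ records membership in a group, and $z_j$ records whether the item at position $j$ would make the user stop.

**Theorem 2 (Approximate Wald identity).** *Let the bits be $d$-fair. Let $\tau$ be the first $j$ with $z_j=1$, or $k$ if there is none. If $d\ge C\,D(k,\beta)$, where $C$ is an absolute constant, then*
$$\Big|\mathbb E\sum_{j\le\tau}(x_j-p)\Big|\le\beta\,\mathbb E\tau .$$

The stopping bits may depend on one another arbitrarily. The error is relative to $\mathbb E\tau$, so the theorem also covers users who usually leave early and occasionally read far.

### 3.2 The smallest audit for cascade users

**Theorem 3 (Number of checks needed).** *Let $\mathcal C$ be the class of cascade users or of memoryless users. Let $k\ge2$, $n\ge Ck^2$, $0<\beta\le c$ and $0\le\delta\le\beta$, and put $D=D(k,\beta)$. Then*
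$$cD\ln n+k^{-C}n\Big(\frac\delta\beta\Big)^{C/D}\ \le\ \ln q^\star(\mathcal C;\beta,\delta)\ \le\ CD\ln n+k^{C}n\Big(\frac\delta\beta\Big)^{c/D}.\tag{1}$$

The upper bound uses explicit memoryless checks. The lower bound allows arbitrary sequential checks.

For exact checks, (1) gives $q^\star=n^{\Theta(D)}$. The exponent grows with the list length until $k$ reaches $\beta^{-2}$ and then stays at order $1/\beta$. For fixed $k$ and $\beta$, polynomial-size audits exist when $\delta\le n^{-CD}$ and do not exist when $\delta\ge n^{-cD}$. At any fixed positive tolerance, $q^\star=2^{\Theta(n)}$. Checking all $2^n$ deterministic cascade users is then optimal up to a constant in the exponent.

The rate $1/\beta$ arises from two square roots. A stretch of $\ell$ independent positions has a group imbalance of order $\sqrt\ell$. A user who reads that stretch only when it favors one group sees a disparity of order $1/\sqrt\ell$, so the relevant length is $\ell\approx\beta^{-2}$. Whether a cascade user leaves before reaching the stretch is an OR of $\ell$ stopping bits. Approximating this OR takes polynomials of degree about $\sqrt\ell\approx1/\beta$, and each unit of degree costs a factor of about $n$.

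### 3.3 The smallest audit for all sequential users

Let $\mathbb E_0$ denote expectation when the groups at different positions are independent with law $(p_g)$. For $0<\beta<\frac12$, define
$$\Gamma_r=\max_{g,\pm}\ \mathbb E_0\max_{0\le j\le r}(\pm S_{g,j}-\beta j),\qquad L=\max\{0\le l<k:\ \Gamma_{k-l}>\beta l\}.$$
The last set contains $0$.

**Theorem 4 (Exact exponent).** *For fixed $k$ and $\beta$, as $n\to\infty$,*
$$q^\star(\text{sequential};\beta,0)=\Theta(n^L).$$
*The upper bound $(2m+3)n^L$ holds for every $n$. If $\beta\to0$ and $\beta^2k\to\infty$, then $L=(1+o(1))\,\sigma^2/(2\beta^2)$.*

With far fewer than $n^l$ checks, the first $l$ items can reveal the rest of the list without the audit noticing. This knowledge is worth $\Gamma_{k-l}$ to a user who seeks a disparity above $\beta$, and reading the first $l$ items costs $\beta l$.

For example, take two groups with equal targets, $k=10$ and $\beta=\frac1{12}$. Five curves cover all position-based users (Anonymous, 2026). Here $\Gamma_5\approx0.516>\frac5{12}$ and $\Gamma_4\approx0.464<\frac6{12}$, so covering all sequential users takes $\Theta(n^5)$ checks.

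## 4 Robust Ranking

### 4.1 Independent sampling

Items have scores $s_i\ge0$, and positions have weights $w_1\ge\dots\ge w_k\ge0$. The utility of a policy is $\mathbb E\sum_jw_js_{\pi_j}$. The robust LP of Anonymous (2026) maximizes utility subject to disparity at most $\delta$ under all position-based users. Let $x_{g,j}$ be the probability that its solution shows group $g$ at position $j$.

The *independent policy* draws the group at each position $j$ independently from $(x_{g,j})_g$ and shows the best unused item of that group.

**Theorem 5 (The price of an unknown click model).**

*(i) The independent policy has disparity at most $\delta$ under every sequential user. Its utility is at least $1-1/e$ times the value of the robust LP.*

*(ii) If a policy has zero disparity under every cascade user, then its number of items from $G_g$ in the top $r$ positions has law $\mathrm{Bin}(r,p_g)$. At $\delta=0$, the independent policy has the largest utility among such policies.*

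*(iii) No method guarantees a constant larger than $1-1/e$ on all instances, even for cascade users alone.*

### 4.2 Prefix quotas

A policy obeys *prefix quotas with slack $b$* if every list it shows satisfies $|S_{g,r}|\le b$ for all $g$ and $r$. By Theorem 5(ii), such quotas conflict with exact fairness under cascade users. The next theorem measures the conflict.

**Theorem 6 (The cost of quotas).** *Let $b\ge3$. Some policy with slack $b$ has disparity at most $(b-2)^{-2}$ under every sequential user. If $k\ge13b^2/\sigma^2$, every policy with slack $b$ has disparity at least $\sigma^4/(234b^2)$ under some cascade user.*

## 5 Related Work

The closest work is Anonymous (2026), from which we take blind spots, audit size and the robust LP. Diaz et al. (2020) evaluate expected exposure under cascade browsing, and Kletti et al. (2022) compute optimal fair policies for a DBN with known parameters. Celis et al. (2018) and Gorantla et al. (2023) impose quotas on each displayed list. These works do not certify fairness over unknown list-dependent users. Aldous (n.d.) asks what can be said when only polynomially many of the constraints defining a martingale are imposed. Theorems 2–4 answer a version of this question for ranked lists.

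We use the approximate degree of OR (Nisan & Szegedy, 1994; Buhrman et al., 1999), whose dual form is the bounded indistinguishability of Bogdanov et al. (2016). Our lower bound reduces auditing to the pattern matrix method of Sherstov (2011), and the case $r=2$ of Lemma D.1 is his spectral bound. Passing from moment conditions to pointwise polynomial inequalities is standard for bounded independence (Bazzi, 2009; Benjamini et al., 2012). Theorem 2 differs from that setting because its stopping bits have no prescribed law and its error is relative to the mean stopping time.

The lower bound of Theorem 4 is a purification argument in the spirit of Dvoretzky et al. (1951). The constant of Theorem 5 is the correlation gap (Agrawal et al., 2010). The policy of Theorem 6 is related to the big stick design of Soares & Wu (1983).

## 6 Limitations and Conclusion

Once attention depends on the displayed items, the size of an audit is governed by the number of candidates. Exact audits have size $n^{\Theta(1/\beta)}$ for cascade and DBN users on long lists, and audits with a fixed tolerance have exponential size. A platform can nevertheless guarantee fairness for all sequential users by sampling groups independently.

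Our lower bounds concern audits fixed in advance, and they do not apply to an auditor who inspects the sampling procedure. They use worst-case stopping probabilities, so prior knowledge about users may permit smaller audits. We have not optimized the constants in Theorem 3. We also assume that each group can fill the list, and we measure utility with position weights.

## References

S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. Correlation robust stochastic optimization. *SODA*, 2010.

D. Aldous. Martingale, for practical purposes. Open problem, stat.berkeley.edu/~aldous/Research/OP/fields.html, n.d.

Anonymous. Fair ranking with attention uncertainty. Submitted to ICLR 2027, 2026.

L. Bazzi. Polylogarithmic independence can fool DNF formulas. *SIAM J. Comput.*, 2009.

I. Benjamini, O. Gurel-Gurevich, and R. Peled. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.

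A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.

L. E. Celis, D. Straszak, and N. K. Vishnoi. Ranking with fairness constraints. *ICALP*, 2018.

O. Chapelle and Y. Zhang. A dynamic Bayesian network click model for web search ranking. *WWW*, 2009.

N. Craswell, O. Zoeter, M. Taylor, and B. Ramsey. An experimental comparison of click position-bias models. *WSDM*, 2008.

R. de Wolf. A note on quantum algorithms and the minimal degree of $\varepsilon$-error polynomials for symmetric functions. arXiv:0802.1816, 2008.

F. Diaz, B. Mitra, M. D. Ekstrand, A. J. Biega, and B. Carterette. Evaluating stochastic rankings with expected exposure. *CIKM*, 2020.

A. Dvoretzky, A. Wald, and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.*, 1951.

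S. Gorantla, A. Deshpande, and A. Louis. Sampling ex-post group-fair rankings. *IJCAI*, 2023.

J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 1962.

T. Kletti, J.-M. Renders, and P. Loiseau. Pareto-optimal fairness-utility amortizations in rankings with a DBN exposure model. *SIGIR*, 2022.

N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

A. A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 2011.

A. Singh and T. Joachims. Fairness of exposure in rankings. *KDD*, 2018.

J. F. Soares and C. F. J. Wu. Some restricted randomization rules in sequential designs. *Commun. Statist. Theory Methods*, 1983.

R. Tijdeman. The chairman assignment problem. *Discrete Math.*, 1980.

## Appendix Roadmap

Appendix A proves Lemma 1 and states three standard facts. Appendix B proves Theorem 2. Appendices C and D prove the two bounds of Theorem 3. Appendix E proves Theorem 4, and Appendix F proves Theorems 5 and 6.

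## A Preliminaries

*Proof of Lemma 1.* For a sequential user, draw $\xi$ uniformly from $[0,1)$ and replace $a_j$ by $\mathbf 1\{a_j>\xi\}$. For a memoryless user, replace each $\theta_j(i)$ by an independent bit with that mean. In both cases, the mean of the new user is $a$. □

Let $\mathrm{NOR}$ be the indicator of the zero vector in $\{0,1\}^\ell$. Let $\deg_\varepsilon$ be the least degree of a polynomial that is within $\varepsilon$ of $\mathrm{NOR}$ at every point.

**Fact A.1 (Buhrman et al., 1999; see also de Wolf, 2008).** *For $\ell\ge1$ and $0<\varepsilon\le\frac13$, $\deg_\varepsilon=\Theta(\min\{\ell,\sqrt{\ell\ln(1/\varepsilon)}\})$.*

The cited statement covers $\varepsilon\ge2^{-\ell}$. Smaller errors follow from monotonicity and $1\le\deg_\varepsilon\le\ell$.

**Fact A.2 (LP duality).** *Let $V$ be a linear space of functions on a finite set. Suppose that some distribution gives every member of $V$ mean zero, and that every such distribution satisfies $\mathbb Eh\le0$. Then $h\le f$ pointwise for some $f\in V$.*

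**Fact A.3 (Hypercontractivity; O'Donnell, 2014, Chapter 9).** *If a function $h$ on the uniform Boolean cube has Fourier coefficients $\hat h(J)$, then $\|h\|_r^2\le\sum_J(r-1)^{|J|}\hat h(J)^2$ for every real $r\ge2$.*

## B Proof of the Approximate Wald Identity

Write $X_j=x_j-p$ and $S_r=\sum_{j\le r}X_j$. We may set $z_k=1$, since this changes neither $\tau$ nor $d$-fairness. If $d\ge k$, then $\mathbf 1\{\tau\ge j\}=\prod_{l<j}(1-z_l)$ is an admissible polynomial, and $\mathbb ES_\tau=0$. This settles the case $D=k$.

Fix an integer $1\le\ell\le k$ and $\varepsilon\in(0,1]$. Suppose that $d\ge C\sqrt{\ell\ln(e/\varepsilon)}$ for a large absolute constant $C$. We prove that, for an absolute constant $C_3\ge1$,
$$|\mathbb ES_\tau|\le C_3\,\frac{\varepsilon+\mathbf 1\{\ell<k\}}{\sqrt\ell}\ \mathbb E\tau.\tag{2}$$

*Step 1: fluctuations after a given depth.* For $0\le r\le\ell$, put
$$Y_r=\max_{r\le t\le k}\Big(|S_t-S_r|-\frac{t-r}{\sqrt\ell}\Big)\ \ge0.$$
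We claim that every nonnegative polynomial $R$ of degree at most $d-3$ in $z_1,\dots,z_r$ satisfies
$$\mathbb E[RY_r]\le C_1\sqrt\ell\ \mathbb ER.\tag{3}$$

Assume that $\mathbb ER>0$, and reweight the law by $R/\mathbb ER$. By $d$-fairness, every product of one to four distinct variables among $X_{r+1},\dots,X_k$ now has mean zero. These variables are therefore four-wise independent and centered, and a sum of $u$ of them has fourth moment at most $u/4+3u^2/16\le u^2$.

Set $X_j=0$ for $j>k$, and let $M_u=\max_{t\le u}|S_{r+t}-S_r|$. An initial segment of $\{1,\dots,2^h\}$ is a disjoint union of dyadic intervals, with at most one of each length. There are $2^{h-i}$ intervals of length $2^i$, so
$$\|M_{2^h}\|_4\le\sum_{i=0}^h(2^{h-i}4^i)^{1/4}\le6.3\cdot2^{h/2}.$$
Hence $\|M_u\|_4\le9\sqrt u$ for every $u$. Moreover,
$$Y_r\le M_\ell+\sum_{i\ge0}\big(M_{2^{i+1}\ell}-2^i\sqrt\ell\big)^+ .$$
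Since $(M-y)^+\le M^4/y^3$, the $i$-th summand has mean at most $4\cdot9^4\,2^{-i}\sqrt\ell$. This proves (3).

*Step 2: a polynomial majorant for not having stopped.* Let $h=\lceil\sqrt{2\ell}\rceil$. The Fejér kernel is a polynomial of degree $h-1$ in $\sin^2\omega$, so there is a polynomial $F$ of this degree with
$$F(2\ell\sin^2\omega)=\Big(\frac{\sin h\omega}{h\sin\omega}\Big)^2.$$
It satisfies $F(0)=1$ and $0\le F(y)\le1/y$ on $(0,2\ell]$. For $0\le r\le\ell$, define
$$W_r=\sum_{l\le r}z_l\sqrt{\ell/l}\ \in[0,2\ell],\qquad R_r=F(W_r)^5.$$
Then $R_r$ is nonnegative, has degree $O(\sqrt\ell)$, and equals $1$ when $\tau>r$. If $z_1,\dots,z_r$ contain $\nu\ge1$ ones, then $W_r\ge\sqrt{\ell/\tau}+\nu-1$, and so
$$R_r\le\big(\sqrt{\ell/\tau}+\nu-1\big)^{-5}\le\tau/\ell.\tag{4}$$
In both cases, $\mathbf 1\{\tau>r\}\le R_r\le2\tau/(r+1)$. By (3) and Markov's inequality,
$$\mathbb E\big[\mathbf 1\{\tau>r\}(Y_r+\sqrt\ell)\big]\le C_2\sqrt\ell\ \frac{\mathbb E\tau}{r+1}\qquad(0\le r\le\ell).\tag{5}$$

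*Step 3: the first $\ell$ positions.* Apply Fact A.1 with error $\varepsilon/3$ and divide the polynomial by its value at zero. This gives a polynomial $H$ of degree $O(\sqrt{\ell\ln(e/\varepsilon)})$ with $H(0)=1$ and $|H|\le\varepsilon$ elsewhere on $\{0,1\}^\ell$. Put
$$Q_r=H(z_1,\dots,z_r,0,\dots,0)\,R_r .$$
By $d$-fairness, $\sum_{j\le\ell}Q_{j-1}X_j$ has mean zero. Write this sum as $S_{\tau\wedge\ell}+\mathcal E$. Since $Q_r=1$ for $r<\tau$, the error $\mathcal E$ vanishes when $\tau\ge\ell$.

Suppose that $\tau<\ell$. Let $\tau=t_1<\dots<t_u$ be the indices below $\ell$ at which $z$ equals one, and let $t_{u+1}=\ell$. The sequence $Q_0,\dots,Q_{\ell-1}$ changes only at $t_1,\dots,t_u$, so
$$\mathcal E=\sum_{\nu=1}^uQ_{t_\nu}(S_{t_{\nu+1}}-S_{t_\nu}).$$
For $y\ge1$, we have $\sum_{\nu\ge0}(y+\nu)^{-5}\le2y^{-4}$. Thus (4) gives $\sum_\nu|Q_{t_\nu}|\le2\varepsilon(\tau/\ell)^2$. For any $r<\tau$, each increment in the sum is at most $2(Y_r+\sqrt\ell)$ in absolute value. Hence
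$$|\mathcal E|\le4\varepsilon(\tau/\ell)^2(Y_r+\sqrt\ell).$$
On the event $2^i\le\tau<2^{i+1}$, take $r=2^i-1$. By (5),
$$|\mathbb ES_{\tau\wedge\ell}|\le\mathbb E|\mathcal E|\le\sum_{i:\,2^i<\ell}\frac{16\,\varepsilon\,4^i}{\ell^2}\cdot C_2\sqrt\ell\,\frac{\mathbb E\tau}{2^i}\le\frac{32C_2\,\varepsilon}{\sqrt\ell}\,\mathbb E\tau .$$

*Step 4: the remaining positions.* We have $|S_\tau-S_{\tau\wedge\ell}|\le\mathbf 1\{\tau>\ell\}(Y_\ell+\tau/\sqrt\ell)$. This vanishes if $\ell=k$, and by (5) its mean is at most $(C_2+1)\mathbb E\tau/\sqrt\ell$. Together with Step 3, this proves (2).

*Step 5: parameters.* If $k>\lceil(2C_3/\beta)^2\rceil$, take $\ell=\lceil(2C_3/\beta)^2\rceil$ and $\varepsilon=1$. Otherwise, take $\ell=k$ and $\varepsilon=\min\{1,\beta\sqrt k/C_3\}$. In both cases, the right side of (2) is at most $\beta\,\mathbb E\tau$. The required degree is $O(1/\beta)$ if $k\ge\beta^{-2}$, and it is $O\big(\sqrt{k\ln(e/(\beta^2k))}\big)$ otherwise. □

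## C The Smallest Audit: Upper Bound

It suffices to cover memoryless users. Since $D(k,\beta/2)\le2D(k,\beta)$, there is an integer $1\le d\le CD$ for which Theorem 2 applies with $\beta/2$.

**The checks.** Split the items into $B\le n$ blocks of size at most $\lceil n/B\rceil$. A *checkpoint user* is specified by positions $j_1<\dots<j_t$ with $0\le t\le d$, sets $A_1,\dots,A_t$ that each lie within one block, and a cutoff $r\in[k]$. Its attention is
$$a_j=\mathbf 1\{j\le r\}\prod_{s:\,j_s<j}\mathbf 1\{\pi_{j_s}\in A_s\}.$$
The audit consists of all checkpoint users. Its size $q$ is at most $k(1+kB2^{\lceil n/B\rceil})^d$, so
$$\ln q\le Cd\,(\ln n+n/B).\tag{6}$$

A passing policy has $|\mathbb E\varphi_{a,g}|\le k\delta$ for each check. Subtract the checks with cutoffs $j$ and $j-1$, reading cutoff $0$ as the zero function, and split arbitrary sets over the blocks. For all $t\le d$, all $j_1<\dots<j_t<j$ and *all* item sets $A_s$, this gives
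$$\Big|\mathbb E\Big[X_{g,j}\prod_{s\le t}\mathbf 1\{\pi_{j_s}\in A_s\}\Big]\Big|\le2k\delta B^d.\tag{7}$$

**A pointwise certificate.** Fix a group $g$ and a sign, and put $p=p_g$. By Theorem 2 and Fact A.2, the inequality
$$\pm S_\tau-\tfrac\beta2\tau\ \le\ f:=\sum_jQ_j\,(x_j-p)\tag{8}$$
holds on all of $\{0,1\}^{2k}$, for some polynomials $Q_j$ of degree at most $d$ in $(x_l,z_l)_{l<j}$.

We bound the coefficients of $f$. Let all $2k$ bits be independent with mean $p$. Under this law, $f$ has mean zero. Since $f\ge-2k$, it follows that $\mathbb E|f|\le4k$. Expand $f$ in the orthogonal basis of products of centered bits. At most $(2k+1)^{d+1}$ terms occur, and each coefficient is at most $4k\,(p(1-p))^{-(d+1)}$ in absolute value. Each term is some $x_j-p$ times at most $d$ earlier centered bits. Multiplying out the earlier factors writes $f$ as a combination of functions
$$(x_j-p)\cdot(\text{a monomial of degree at most }d\text{ in earlier bits}),$$
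whose coefficients have absolute sum at most $k^{Cd}$.

**Applying the certificate.** Take a passing policy and a memoryless user with all $\theta_j(i)\in\{0,1\}$. Set $x_j=\mathbf 1\{\pi_j\in G_g\}$ and $z_j=1-\theta_j(\pi_j)$. Each function in the last display has the form in (7). Hence, for a constant $C_4$,
$$\pm\mathbb ES_{g,\tau}\le\tfrac\beta2\,\mathbb E\tau+\tfrac12(k^{C_4}B)^d\delta .$$
Since $\mathbb E\tau\ge1$, Lemma 1 shows that the blind spot is at most $\beta$ whenever $B\le B_0:=k^{-C_4}(\beta/\delta)^{1/d}$. Here $B_0=\infty$ if $\delta=0$.

If $B_0\ge1$, take $B=\min\{n,\lfloor B_0\rfloor\}$. Then $n/B\le1+2n/B_0$, and (6) gives the upper bound in (1), because $d\le CD\le Ck$. If $B_0<1$, check all memoryless users with $\theta_j(i)\in\{0,1\}$ instead. This audit has blind spot at most $\delta\le\beta$, and $\ln q\le nk\le nk/B_0$. The bound again follows. □

## D The Smallest Audit: Lower Bound

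Fix an audit of $q$ sequential users that has blind spot at most $\beta$ for cascade users at tolerance $\delta$. Choose a group with $p_g(1-p_g)=\sigma^2$, and write $S_r$ for its sums $S_{g,r}$.

**Parameters.** Let $C_0=8/\sigma^3$, assume that $\beta\le1/(3C_0)$, and put
$$\ell=\min\big\{\lfloor k/2\rfloor,\lfloor(3C_0\beta)^{-2}\rfloor\big\},\quad\varepsilon=\max\{C_0\beta\sqrt\ell,\,3^{-\ell}\}\le\tfrac13,\quad d=\deg_\varepsilon,\quad N=\Big\lfloor\frac{\kappa n}{2k}\Big\rfloor .$$
Then $ck_\beta\le\ell\le k_\beta$, and $n\ge Ck^2$ gives $N\ge\kappa n/(4k)\ge\sqrt n$. Since $\ln(1/\varepsilon)\le\ell\ln3$, Fact A.1 gives $d\ge c\sqrt{\ell\ln(1/\varepsilon)}$. It follows that
$$\varepsilon\ge e^{-Cd}\qquad\text{and}\qquad d\ge cD.\tag{9}$$
For the second inequality, if $\varepsilon=3^{-\ell}$, then $d\ge c\ell$ and $D\le k_\beta$. Otherwise, $\ln(e/(\beta^2k_\beta))\le1+2\ln(C_0/\varepsilon)\le C\ln(1/\varepsilon)$.

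No polynomial of degree below $d$ is within $\varepsilon$ of $\mathrm{NOR}$. By LP duality, there is a function $\psi:\{0,1\}^\ell\to\mathbb R$ that is orthogonal to all such polynomials and satisfies $\sum_z|\psi(z)|=1$ and $\psi(0)>\varepsilon$. In particular, $\sum_z\psi(z)=0$.

**Lists.** In each group $G_h$, reserve distinct items $(j,h,t,v)$ for $j\le\ell$, $t\in[N]$ and $v\in\{0,1\}$, and items $(j,h)$ for $\ell<j\le k$. This uses at most $2\ell N+k\le\kappa n$ items per group.

A group sequence $\gamma\in[m]^k$ and a label $y=(t,v)\in[N]^\ell\times\{0,1\}^\ell$ determine a list. It shows $(j,\gamma_j,t_j,v_j)$ at positions $j\le\ell$ and $(j,\gamma_j)$ afterwards. We consider only these lists.

Let $\mathbb E_\gamma$ denote expectation over independent $\gamma_j$ with law $(p_h)$, with $y$ held fixed. Since $a_j$ does not depend on $\gamma_j$, we have $\mathbb E_\gamma\varphi_{a,h}=0$ for every user $a$, group $h$ and label $y$.

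Put $\Lambda=S_{2\ell}-S_\ell$ and $u=\mathbb E_\gamma\Lambda^+\le\ell$. We have $\mathbb E_\gamma\Lambda^2=\sigma^2\ell$ and $\mathbb E_\gamma\Lambda^4\le\ell^2$, so Hölder's inequality gives $u=\frac12\mathbb E_\gamma|\Lambda|\ge\sigma^3\sqrt\ell/2$. Therefore
$$4\beta\ell\le u\varepsilon.\tag{10}$$
For a function $f$ of the list, define $\bar f(y)=\mathbb E_\gamma[f\,\mathbf 1\{\Lambda>0\}]$.

**Users.** Each key $K\in\{0,1\}^{\ell\times N}$ defines a deterministic cascade user. This user stops at the items $(j,h,t,v)$ with $v\ne K_{j,t}$ and at the items $(2\ell,h)$, and continues at all other items.

Write $K_t=(K_{j,t_j})_{j\le\ell}$ and $z=v\oplus K_t$. The user's depth $\tau_K$ is the first $j$ with $z_j=1$, or $2\ell$ if $z=0$. It does not depend on $\gamma$. The sums $S_r$ with $r\le\ell$ are centered and independent of $\Lambda$, so
$$\mathbb E_\gamma\big[S_{\tau_K}\mathbf 1\{\Lambda>0\}\big]=u\cdot\mathrm{NOR}(v\oplus K_t).\tag{11}$$

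For a function $F$ of the label, define a function of the key by
$$(\mathcal AF)(K)=\mathbb E_t\sum_z\psi(z)\,F(t,z\oplus K_t).$$
Expectations and norms over labels and keys refer to uniform distributions.

**Lemma D.1 (A fixed check responds weakly to most keys).** *For $2\le r\le N$, $\|\mathcal AF\|_r\le\big(\frac{r-1}N\big)^{d/2}\|F\|_2$.*

*Proof.* Write $F(t,v)=\sum_{I\subseteq[\ell]}F_I(t)\chi_I(v)$, where $\chi_I(v)=(-1)^{\sum_{j\in I}v_j}$. Put $\psi_I=\sum_z\psi(z)\chi_I(z)$. Then $|\psi_I|\le1$, and $\psi_I=0$ for $|I|<d$. Therefore
$$(\mathcal AF)(K)=\sum_{|I|\ge d}\ \sum_{s\in[N]^I}\psi_I\,N^{-|I|}\,\mathbb E[F_I\mid t_I=s]\prod_{j\in I}(-1)^{K_{j,s_j}}.$$
Different pairs $(I,s)$ give different characters of $K$. For fixed $I$, Jensen's inequality bounds the sum of the squared coefficients by $N^{-|I|}\mathbb EF_I^2$. Apply Fact A.3 and $\sum_I\mathbb EF_I^2=\|F\|_2^2$. □

**The first term of (1).** Let $V$ be the span of the functions $\varphi_{a,h}$ of the audit, so that $\dim V\le mq$. Any policy under which all members of $V$ have mean zero passes, and hence satisfies $\mathbb E[S_{\tau_K}-\beta\tau_K]\le0$. By Fact A.2, some $f_K\in V$ satisfies
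$$f_K\ \ge\ S_{\tau_K}-\beta\tau_K\ \ge\ S_{\tau_K}-2\beta\ell .$$
For fixed $y$, the nonnegative function $f_K-S_{\tau_K}+2\beta\ell$ has $\gamma$-mean $2\beta\ell$. Its integral over $\{\Lambda>0\}$ therefore lies in $[0,2\beta\ell]$, as does that of the constant $2\beta\ell$. By (10) and (11), the function $F_K=\bar f_K/u$ satisfies
$$|F_K(t,v)-\mathrm{NOR}(v\oplus K_t)|\le2\beta\ell/u\le\varepsilon/2 .$$
Hence $\|F_K\|_2\le2$ and $(\mathcal AF_K)(K)\ge\psi(0)-\varepsilon/2>\varepsilon/2$.

All $F_K$ lie in the space $\{\bar f:f\in V\}$, which has an orthonormal basis $(e_i)$ with at most $mq$ elements. By Cauchy–Schwarz, $\varepsilon^2/4\le4\sum_i(\mathcal Ae_i)(K)^2$ for every $K$. Averaging over $K$ and applying Lemma D.1 with $r=2$ gives $q\ge\varepsilon^2N^d/(16m)$. By (9) and $N\ge\sqrt n$, once $n$ exceeds a constant,
$$\ln q\ge\tfrac14d\ln n.\tag{12}$$

**The second term of (1).** Let $\delta>0$, and put $\lambda=\beta\ell/(u\varepsilon)\le\frac14$. Both $|\psi|+\lambda\psi$ and $|\psi|-\lambda\psi$ are probability distributions. Define a policy $P_K$ as follows.

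1. Draw $\gamma$ as above and, independently, draw $t$ uniformly.
2. Draw $z$ from $|\psi|+\lambda\psi$ if $\Lambda>0$, and from $|\psi|-\lambda\psi$ otherwise.
3. Show the list with groups $\gamma$ and label $(t,z\oplus K_t)$.

If $\mathbb E_\gamma f=0$ for every label, then $\mathbb E_{P_K}f=2\lambda(\mathcal A\bar f)(K)$. By (11),
$$\mathbb E_{P_K}S_{\tau_K}=2\lambda u\,\psi(0)>2\beta\ell\ge\beta\,\mathbb E_{P_K}\tau_K .$$
So every $P_K$ must fail the audit. Since $T_a\ge1$, for every key some check $a$ and group $h$ satisfy $2\lambda|(\mathcal A\bar\varphi_{a,h})(K)|>\delta$. Put
$$r=N\Big(\frac{\delta}{2e\lambda k}\Big)^{2/d}=N\Big(\frac\delta\beta\cdot\frac{u\varepsilon}{2e\ell k}\Big)^{2/d}\le N .$$
Suppose that $r\ge2$. Since $\|\bar\varphi_{a,h}\|_2\le k$, Lemma D.1 and Markov's inequality show that a given pair $(a,h)$ rejects at most a fraction
$$\big(2\lambda k\,(r/N)^{d/2}/\delta\big)^r=e^{-r}$$
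of the keys. Hence $mq\ge e^r$.

Whether or not $r\ge2$, we obtain $\ln q\ge r-2-\ln m$. By (9), $u\ge\sigma^3/2$ and $k\ge2$, we also have $r\ge k^{-C}n(\delta/\beta)^{C/D}$. Averaging this bound with (12), which absorbs the additive constant, proves the lower bound in (1). □

## E The Exact Exponent for Sequential Users

**Upper bound.** Include the user $a^\circ_j=2^{1-j}$ in the audit. Let $h_2,\dots,h_k$ be arbitrary functions, with $h_j$ depending only on $\pi_1,\dots,\pi_{j-1}$, and set $h_1=0$. For small $\eta>0$, $a^\circ+\eta h$ is a sequential user. Thus one further exact check enforces $\mathbb E\sum_jh_jX_{g,j}=0$ for all $g$. The user who reads one item enforces $\mathbb EX_{g,1}=0$.

For each group and sign, let
$$Y=\max_{L+1\le r\le k}\big(\pm(S_{g,r}-S_{g,L+1})-\beta(r-L-1)\big).$$
Let $\mathbf 1_\rho$ indicate that the list begins with the item sequence $\rho$. We enforce two families of constraints:

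1. $\mathbb E[\mathbf 1_\rho X_{g,|\rho|+1}]=0$ for all $g$ and all $\rho$ of length at most $L$.
2. $\mathbb E[\mathbf 1_\rho(Y-\mathbb E_0Y)]=0$ for all groups, both signs and all $\rho$ of length $L$.

The second family has the required form. Indeed, $Y$ is a function of the two-valued variables $X_{g,j}$ with $j\ge L+2$, and each increment of its Doob martingale under $\mathbb E_0$ is $X_{g,j}$ times a function of the earlier variables. The audit has at most $1+2n^L+2mn^L\le(2m+3)n^L$ users.

Let $\tau$ be the depth of a deterministic user, and let $\tau'=\tau\wedge(L+1)$. Then
$$\pm S_{g,\tau}-\beta\tau\le\pm S_{g,\tau'}-\beta\tau'+\mathbf 1\{\tau>L\}\,Y .$$
The first family gives $\mathbb ES_{g,\tau'}=0$. The event $\{\tau>L\}$ is determined by the first $L$ items, so the second family gives
$$\mathbb E[\pm S_{g,\tau}-\beta\tau]\le\Pr(\tau>L)\,\big(\Gamma_{k-L-1}-\beta(L+1)\big)\le0 .$$
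The last step uses the maximality of $L$, or $\Gamma_0=0$ if $L=k-1$. Lemma 1 completes the upper bound.

**Lower bound.** The empty audit has blind spot at least $\frac12$, so we may assume that $L\ge1$. Choose the group and sign that attain $\Gamma_{k-L}$, and put
$$\Phi=\max_{L\le r\le k}(\pm S_{g,r}-\beta r),\qquad\Delta=\mathbb E_0\Phi=\Gamma_{k-L}-\beta L>0 .$$
Let $N=\lfloor\kappa n/(2k)\rfloor$. In each group $G_h$, reserve items $(j,h,t)$ for $j\le L$ and $t\in[N]$, and items $(j,h)$ for $j>L$. A label $y\in[N]^L$ and a group sequence $\gamma$ determine a list, as in Appendix D. Consider policies that draw $y$ uniformly and then draw $\gamma$ from a distribution $\mu_y$.

Given an audit of size $q$, require that the policy pass exactly and that $\mathbb E\Phi=\Delta$. Together with normalization, these are $N^L+mq+1$ linear equations in the nonnegative variables $\mu_y(\gamma)$. Independent groups satisfy them, so the feasible polytope has a vertex. A vertex has at most $N^L+mq+1$ nonzero coordinates. Hence all but at most $mq+1$ of its distributions $\mu_y$ are point masses.

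Consider the user who reads $L$ items and thereby learns $y$. If $\mu_y$ is a point mass, the user continues to a depth that attains $\Phi$. Otherwise, the user stops, and loses at most $k$ relative to $\Phi$. Then
$$\mathbb E[\pm S_{g,\tau}-\beta\tau]\ge\Delta-k(mq+1)/N^L .$$
A blind spot of at most $\beta$ therefore requires $mq+1\ge\Delta N^L/k$, which gives $q=\Omega(n^L)$.

**The size of $L$.** The expected supremum of a random walk with drift $-\beta$ and step variance at most $\sigma^2$ is at most $\sigma^2/(2\beta)$ (Kingman, 1962). Hence $L<\sigma^2/(2\beta^2)$.

For the converse, fix $T>0$ and let $W$ be a standard Brownian motion. Donsker's theorem and Fatou's lemma give
$$\liminf_{\beta\to0}\beta\,\Gamma_{\lfloor T/\beta^2\rfloor}\ge\mathbb E\max_{t\le T}(\sigma W_t-t).$$
The right side tends to $\sigma^2/2$ as $T\to\infty$. Fix $\eta\in(0,1)$, and let $l=\lfloor(1-\eta)\sigma^2/(2\beta^2)\rfloor$. Since $\beta^2(k-l)\to\infty$ and $\Gamma_r$ is nondecreasing in $r$, eventually $\Gamma_{k-l}>\beta l$. Thus $L\ge l$. □

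## F Proofs for Section 4

*Proof of Theorem 5.* (i) Under the independent policy, $a_j$ is independent of the group at position $j$. Hence
$$\frac{\mathbb E\varphi_{a,g}}{\mathbb ET_a}=\sum_j\frac{\mathbb Ea_j}{\mathbb ET_a}\,(x_{g,j}-p_g).$$
This is the deviation of the LP solution under the position-based user $(\mathbb Ea_j)_j$, so its absolute value is at most $\delta$.

Let $s_{g,1}\ge\dots\ge s_{g,k}$ be the best $k$ scores in $G_g$, and put $s_{g,k+1}=w_{k+1}=0$. The concave function
$$f_g(t)=\sum_{i\le k}(s_{g,i}-s_{g,i+1})\min(t,i)$$
equals the sum of the best $t$ scores at integers $t\le k$. Let $N_{g,r}$ count the items of $G_g$ in the top $r$ positions. By summation by parts, the utility of any policy is at most
$$\sum_{g,r}(w_r-w_{r+1})\,\mathbb Ef_g(N_{g,r}),\tag{13}$$
with equality for the independent policy.

Put $\mu=\sum_{j\le r}x_{g,j}$. For the LP solution, Jensen's inequality gives $\mathbb Ef_g(N_{g,r})\le f_g(\mu)$. For the independent policy, assign each counted item independently and uniformly to one of $i$ bins. At most $\min(N_{g,r},i)$ bins are occupied, so
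$$\mathbb E\min(N_{g,r},i)\ge i\Big(1-\prod_{j\le r}\big(1-\tfrac{x_{g,j}}i\big)\Big)\ge i(1-e^{-\mu/i})\ge(1-\tfrac1e)\min(\mu,i).$$
Thus $\mathbb Ef_g(N_{g,r})\ge(1-1/e)f_g(\mu)$, which proves (i).

(ii) Take the cascade user with $\theta=\alpha$ on $G_g$ and $\theta=\alpha'$ elsewhere. Zero disparity gives
$$\sum_{j\le k}\ \sum_{0\le t<j}\alpha^t(\alpha')^{j-1-t}\ \mathbb E\big[\mathbf 1\{N_{g,j-1}=t\}X_{g,j}\big]=0\qquad\text{for all }\alpha,\alpha'\in[0,1].$$
The monomials are distinct, so every coefficient vanishes. Given $N_{g,j-1}$, position $j$ therefore shows group $g$ with probability $p_g$. By induction, $N_{g,r}$ has law $\mathrm{Bin}(r,p_g)$. This fixes the value of (13). At $\delta=0$, the LP constraints force $x_{g,j}=p_g$, so the independent policy attains that value.

(iii) Take $\delta=0$, $m=k$, $p_g=1/k$ and $w_j=1$. Give each group one item of score one, and give all other items score zero. A uniformly random order of the $k$ best items is feasible for the LP and has utility $k$. By (ii) and (13), a policy that is fair under all cascade users has utility at most $k(1-(1-1/k)^k)$. Let $k\to\infty$. □

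*Proof of Theorem 6.* *Upper bound.* Draw groups independently with law $(p_g)$ until the first depth $\zeta$ at which some $|S_{g,\zeta}|\ge b-2$. Set $\zeta=k$ if this never happens. After $\zeta$, follow a fixed group sequence in which every prefix count differs from its target by less than one. Such a sequence exists for all targets (Tijdeman, 1980). At each position, show the best unused item of the chosen group. Every list then has slack $b$.

Let $\tau$ be the depth of a deterministic user. Wald's identities give $\mathbb ES_{g,\tau\wedge\zeta}=0$ and
$$(b-2)^2\Pr(\tau>\zeta)\le\sum_g\mathbb ES_{g,\tau\wedge\zeta}^2=\sum_gp_g(1-p_g)\,\mathbb E(\tau\wedge\zeta)\le\mathbb E\tau .$$
Since $|S_{g,\tau}-S_{g,\tau\wedge\zeta}|\le\mathbf 1\{\tau>\zeta\}$, we get $|\mathbb ES_{g,\tau}|\le\mathbb E\tau/(b-2)^2$. Apply Lemma 1.

*Lower bound.* Choose $g$ with $p_g(1-p_g)=\sigma^2$, and drop it from the subscripts. Put $\lambda=\sigma^2/(13b^2)$, so that $\lambda k\ge1$ and $\lambda b\le1$. Consider the two cascade users with
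$$\theta^\pm(i)=\exp\big(-\lambda\pm\lambda(\mathbf 1\{i\in G_g\}-p_g)\big)\le1,\qquad a^\pm_j=e^{-\lambda(j-1)}e^{\pm\lambda S_{j-1}} .$$
Suppose that both see disparity at most $\sigma^2\lambda/18=\sigma^4/(234b^2)$.

Since $X_j$ takes two values, $e^{\pm\lambda X_j}=M_\pm+\rho_\pm X_j$ for constants with $|\rho_\pm|\le3\lambda$. Here $M_\pm=\mathbb E_0e^{\pm\lambda X_j}\ge1+\sigma^2\lambda^2/3$, because $e^y\ge1+y+y^2/3$ on $[-1,1]$. Hence
$$\sum_{j\le k}e^{-\lambda(j-1)}\,\mathbb E\big[e^{\pm\lambda S_j}-e^{\pm\lambda S_{j-1}}\big]=(M_\pm-1)\,\mathbb ET_{a^\pm}+\rho_\pm\,\mathbb E\varphi_{a^\pm}\ \ge\ \frac{\sigma^2\lambda^2}6\,\mathbb ET_{a^\pm}.$$
Average over the two signs, and put $h_j=\mathbb E\cosh(\lambda S_j)-1\in[0,\lambda^2b^2]$. The left side becomes $\sum_je^{-\lambda(j-1)}(h_j-h_{j-1})$, which is at most $\lambda^2b^2$ by summation by parts. The average of $\mathbb ET_{a^\pm}$ is at least $\sum_{j\le k}e^{-\lambda(j-1)}\ge1/(2\lambda)$. Therefore $\lambda b^2\ge\sigma^2/12$, which contradicts the choice of $\lambda$. □
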